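# Dimension-free testability of homogeneous covariance structures with bounded spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu and Chen (2012) found that the power of their test for bandedness is governed by the sample size $n$ and hardly at all by the dimension $p$. We characterize the homogeneous structures that admit inference of this kind. Consider a functional of covariance matrices with bounded spectrum that is Lipschitz in the normalized Frobenius norm and is *homogeneous*, that is, nearly unchanged when long consecutive blocks of variables are reordered. The distance to a structural hypothesis is the leading example. We prove that it can be estimated with a sample size free of $p$ if and only if it is asymptotically determined by averages over single blocks and pairs of blocks. Sufficiency needs only a fourth-moment condition, and necessity holds already for normal data. On uniformly sparse matrices, the required normal sample size is either bounded or, along a subsequence, of exact order $\log p$. The main tool is a universality theorem that needs no sparsity. If two correlation matrices have eigenvalues bounded away from zero and infinity and have the same multiset of entries, then their randomly relabeled normal samples are within total variation distance $C^np^{-c}$.

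## 1. Introduction

In many studies the number $p$ of variables far exceeds the number $n$ of observations. Useful estimators of the covariance matrix $\Sigma$ then rely on structure, such as decay away from the diagonal [Bickel and Levina (2008a)], sparse rows [Bickel and Levina (2008b)] or bandedness after a reordering [Wagaman and Levina (2009)]. An analyst with few observations would like to check such assumptions. It is therefore important to know which of them can be checked with a sample size that does not grow with $p$.

Some can. Chen, Zhang and Zhong (2010) gave such tests for identity and sphericity, and Cai and Ma (2013) established optimality for the identity hypothesis. Qiu and Chen (2012) tested bandedness, where the null hypothesis has at least $p$ free parameters, and found that the power still depends mainly on $n$ and on the fraction of $\operatorname{tr}(\Sigma^2)$ lying outside the band. Other results concern particular functionals, such as quadratic and row functionals of sparse matrices [Fan, Rigollet and Wang (2015)] and the spectrum [Kong and Valiant (2017)]. Hero and Rajaratnam (2016) advocated the regime of bounded $n$ and compared several inference tasks by their sample complexity. To our knowledge, no general criterion for a dimension-free sample size has been given.

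In this paper we give such a criterion for Lipschitz homogeneous functionals of matrices with bounded spectrum. The class includes the distances to the banded matrices of a fixed bandwidth, to the bandable classes, and to every hypothesis that ignores the labels of the variables. A dimension-free estimator exists exactly when the functional is asymptotically determined by polynomial averages over single blocks and pairs of blocks. Thus $U$-statistics of the type used by Qiu and Chen suffice whenever any dimension-free method exists. For a hypothesis, this settles when closeness to it can be tested at every tolerance. For label-free hypotheses on well-conditioned correlation matrices, we also characterize testability of the exact null. On sparse matrices, we show that no intermediate order of growth lies between a bounded sample size and $\log p$.

The difficult direction is necessity, for which we prove the universality theorem stated in the abstract. Efron (2010) showed that the *covariance* of the histogram of correlated normal variables is determined by the distribution of their correlations; see also Azriel and Schwartzman (2015). For well-conditioned matrices, our theorem extends this to the entire law of the unlabeled sample, in total variation, for $n$ up to a multiple of $\log p$.

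The closest total variation results concern permuted independent variables [Han and Niles-Weed (2024)] and hidden pairings in broken samples [Bai and Hsing (2005), Gong, Wu and Xu (2026)]. Here every variable may be correlated with every other. Moreover, bounds that are exponential in a $\chi^2$ capacity, such as those of Han and Niles-Weed, would be doubly exponential in $n$. The form of our characterization is inspired by those for graph properties [Alon et al. (2009)] and for symmetric properties of distributions [Valiant (2011)].

The paper is arranged as follows. Section 2 defines the functionals and statistics. Section 3 gives the universality theorem, the characterization and the dichotomy for sparse matrices. Section 4 treats exact null hypotheses when the ordering is unknown. All proofs are in the Appendix.

## 2. Preliminary

Let $X_1,\dots,X_n$ be i.i.d. $p$-vectors with mean $\mu$ and covariance $\Sigma=(\sigma_{ij})$. Write $\|A\|$ for the operator norm and $|A|_F$ for the Frobenius norm, and put
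$$
d(A,B)=p^{-1/2}|A-B|_F,\qquad \mathcal S_p=\{\Sigma:0\preceq\Sigma\preceq I\}.
$$
Any fixed bound on the largest eigenvalue reduces to $\mathcal S_p$ by scaling. Our positive results use the following condition.

**Assumption 1.** There is a constant $K$ such that $\operatorname{Var}\{(X_1-\mu)^TA(X_1-\mu)\}\le K|A|_F^2$ for all symmetric $A$.

When $\|\Sigma\|$ is bounded, this holds for normal data and for the factor model in Assumption 1 of Qiu and Chen (2012).

Fix $\ell\ge1$ and cut the first $m\ell$ coordinates into $m=\lfloor p/\ell\rfloor$ consecutive blocks of length $\ell$. Let $\Sigma_{ab}$ be the $\ell\times\ell$ covariance between blocks $a$ and $b$. A *pair statistic of length $\ell$* is a function of one of the forms
$$
t_g(\Sigma)=\frac1m\sum_a g(\Sigma_{aa}),\qquad
t_h(\Sigma)=\frac1m\sum_{a\ne b}h(\Sigma_{aa},\Sigma_{bb},\Sigma_{ab}),\tag{2.1}
$$
where $g$ and $h$ are monomials in the entries and $h$ has degree at least two in $\Sigma_{ab}$. Each pair statistic is bounded on $\mathcal S_p$ uniformly in $p$, because
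$$
\sum_b|\Sigma_{ab}|_F^2\le\ell\|\Sigma\|^2.\tag{2.2}
$$

Let $t$ be a pair statistic of degree $r$, and let $T$ be the symmetric $r$-linear form with $T(\Sigma,\dots,\Sigma)=t(\Sigma)$. Put
$$
\xi_i=(X_{2i}-X_{2i-1})(X_{2i}-X_{2i-1})^T/2,\qquad i\le n/2.
$$
We estimate $t$ by $\hat t$, the average of $T(\xi_{i_1},\dots,\xi_{i_r})$ over distinct indices.

A *functional* is a sequence $F=(F_p)$ of real functions on $\mathcal S_p$ that are Lipschitz for $d$ with a common constant.

**Definition.** A functional $F$ is *homogeneous* if for every $\varepsilon>0$ there is an $\ell$ such that, for all large $p$,
$$
|F(\pi\Sigma\pi^T)-F(\Sigma)|\le\varepsilon
$$
for all $\Sigma$ and all permutations $\pi$ of the $m$ blocks of length $\ell$.

It is *pairwise* if for every $\varepsilon>0$ there are pair statistics $t_1,\dots,t_r$ of a common length and a constant $B$ such that, for all large $p$ and all $\Sigma,\Sigma'$,
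$$
|F(\Sigma)-F(\Sigma')|\le\varepsilon+B\max_{i\le r}|t_i(\Sigma)-t_i(\Sigma')|.\tag{2.3}
$$

A homogeneous functional may use the local order of the variables, but not their absolute positions. For a nonempty hypothesis $\mathcal H_p\subset\mathcal S_p$, the distance $d(\Sigma,\mathcal H_p)$ is homogeneous if permutations of long blocks keep every member of $\mathcal H_p$ close to $\mathcal H_p$.

Estimating this distance with a dimension-free sample size is equivalent to testing
$$
d(\Sigma,\mathcal H_p)\le\varepsilon_1\quad\text{against}\quad d(\Sigma,\mathcal H_p)\ge\varepsilon_2
$$
with a dimension-free sample size for all $0\le\varepsilon_1<\varepsilon_2$. One direction is immediate. For the other, repeat the tests and apply them on a finite grid.

## 3. Main results

We begin with the properties of $\hat t$.

**Proposition 1.** *Suppose Assumption 1 holds and $\|\Sigma\|\le\kappa$. If $t$ is a pair statistic of degree $r$ and $n\ge2r$, then $E\hat t=t(\Sigma)$ and $\operatorname{Var}(\hat t)\le C/n$, where $C$ depends only on $t$, $K$ and $\kappa$.*

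The next theorem is the basis for the converse. Let $Q^n_\Sigma$ be the law of $n$ independent $N(0,\Sigma)$ vectors after one uniformly random permutation of the blocks has been applied to all of them.

**Assumption 2.** For some $\kappa>1$, the matrices $\Sigma,\Sigma'$ have order $p=m\ell$ and eigenvalues in $[\kappa^{-1},\kappa]$. Moreover, $\Sigma_{aa}=\Sigma'_{aa}\preceq I_\ell$ for all $a$, and at least $m/\kappa$ of these blocks equal $I_\ell$.

For $\ell=1$, any two correlation matrices with eigenvalues in $[\kappa^{-1},\kappa]$ satisfy this assumption.

**Theorem 1.** *Suppose Assumption 2 holds.*

*(i) If the multisets $\{(\Sigma_{aa},\Sigma_{bb},\Sigma_{ab}):a\ne b\}$ and $\{(\Sigma'_{aa},\Sigma'_{bb},\Sigma'_{ab}):a\ne b\}$ coincide, then*
$$
\operatorname{TV}(Q^n_\Sigma,Q^n_{\Sigma'})\le C^{n\ell}m^{-c},
$$
*where $C,c>0$ depend only on $\kappa$.*

*(ii) Let $m\to\infty$ with $\kappa$ and $\ell$ fixed and with the diagonal blocks in a fixed finite set. Suppose $t_h(\Sigma)-t_h(\Sigma')\to0$ for every monomial $h$ of degree at least one in $\Sigma_{ab}$. Then $\operatorname{TV}(Q^n_\Sigma,Q^n_{\Sigma'})\to0$ for every fixed $n$.*

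By part (i), the arrangement of the entries of a well-conditioned correlation matrix is invisible in an unlabeled normal sample of size $c'\log p$. No sparsity, stationarity or weak correlation is assumed.

The order $\log p$ is sharp, since with $C'\log p$ observations thresholding separates the two matrices used for Corollary 1 below. The lower eigenvalue bound cannot be dropped either. A single observation distinguishes triples of identical variables from three times as many identical pairs.

**Theorem 2.** *For a homogeneous functional $F$ on $\mathcal S_p$, the following are equivalent.*

*(a) For $N(0,\Sigma)$ data,*
$$
\lim_{n\to\infty}\limsup_{p\to\infty}\inf_{\hat F}\sup_{\Sigma\in\mathcal S_p}E|\hat F-F(\Sigma)|=0.
$$

*(b) $F$ is pairwise.*

*(c) For each $K$ there are estimators with $E|\hat F-F(\Sigma)|\to0$ as $n\to\infty$, uniformly over all $p$ and all distributions that satisfy Assumption 1 with $\Sigma\in\mathcal S_p$.*

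For large $p$, the estimator in (c) finds a matrix whose pair statistics best match finitely many of the $\hat t_i$, and evaluates $F$ there.

For sparse matrices we can say how large the sample must be when (b) fails. Fix $0\le q<1$ and $c_0>0$, with the convention $0^0=0$. Following Bickel and Levina (2008b), let
$$
\mathcal S_p(q,c_0)=\Big\{\Sigma\in\mathcal S_p:\max_i\sum_{j\ne i}|\sigma_{ij}|^q\le c_0\Big\}.
$$
The definitions of Section 2 apply unchanged on this class. Let $n_F(p,\varepsilon)$ be the smallest $N(0,\Sigma)$ sample size at which $F$ can be estimated within $\varepsilon$, with probability at least $2/3$, throughout the class.

**Theorem 3.** *Let $F$ be a homogeneous functional on $\mathcal S_p(q,c_0)$. Then $n_F(p,\varepsilon)=O(\log p)$ for every $\varepsilon>0$, and exactly one of the following holds.*

*(i) $F$ is pairwise, and $\sup_pn_F(p,\varepsilon)<\infty$ for every $\varepsilon>0$.*

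*(ii) $F$ is not pairwise, and $\limsup_pn_F(p,\varepsilon)/\log p>0$ for all sufficiently small $\varepsilon$.*

Three examples show where the boundary lies. In each, the bandwidth $k$ is fixed.

*Example 1 (banded and bandable matrices).* Let $\mathcal H_p$ consist of the $k$-banded members of $\mathcal S_p$, or of those satisfying $\max_i\sum_{j:|i-j|>r}|\sigma_{ij}|\le Cr^{-\alpha}$ for all $r\ge1$. For large $\ell$, each member is close to its block-diagonal part. That part stays in $\mathcal H_p$ under block permutations, so $d(\Sigma,\mathcal H_p)$ is homogeneous. Its square is uniformly close to
$$
p^{-1}\sum_{a\ne b}|\Sigma_{ab}|_F^2+p^{-1}\sum_a\inf_{A\in\mathcal H_\ell}|\Sigma_{aa}-A|_F^2,
$$
so it is pairwise by the Weierstrass theorem.

*Example 2 (few long-range entries on average).* Remove the $p$ off-band entries of largest magnitude. The remaining off-band energy per variable is
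$$
\sup_{0\le\lambda\le1}\Big\{p^{-1}\sum_{|i-j|>k}\min(\sigma_{ij}^2,\lambda)-\lambda\Big\}.
$$
Restricting to $\lambda\ge\lambda_0$ changes this by at most $\lambda_0$. Counting all entries between different blocks as off-band changes it by at most $2k/\ell+o(1)$. For $\lambda\ge\lambda_0$, the functions $\min(x^2,\lambda)/x^2$ are uniformly approximable by polynomials. Hence the functional is homogeneous and pairwise, and it has a dimension-free estimator.

*Example 3 (few long-range entries in every row).* Let $\mathcal H_p$ require at most one nonzero off-band entry in each row. The distance to $\mathcal H_p$ is homogeneous, as one sees by zeroing the rows and columns within $k$ of a block boundary.

It is not pairwise. Given $\ell$, consider $I/2+(A\otimes I_\ell)/4$. Take $A$ to be the adjacency matrix either of $2\lfloor m/4\rfloor$ disjoint edges or of $\lfloor m/4\rfloor$ disjoint two-edge paths, with adjacent vertices more than $k$ apart. The two matrices have equal pair statistics of length $\ell$. The first is in $\mathcal H_p$, while the second is at distance at least $1/8-o(1)$. So no dimension-free estimator exists.

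Theorems 2 and 3 determine the dependence on $p$. They give no general rate in $\varepsilon$ and make no claim about computational cost. They also do not cover a bandwidth that diverges with $p$, which Qiu and Chen (2012) allow.

## 4. Testing when the ordering is unknown

We now test an exact null hypothesis. Fix $\kappa>1$, and let $\mathcal C_p$ be the set of correlation matrices with eigenvalues in $[\kappa^{-1},\kappa]$. Let $\mathcal H_p\subset\mathcal C_p$ be nonempty and invariant under all permutations of the variables. Write $n^*(p,\varepsilon)$ for the smallest $N(0,\Sigma)$ sample size at which
$$
\Sigma\in\mathcal H_p\quad\text{against}\quad\Sigma\in\mathcal C_p,\ d(\Sigma,\mathcal H_p)\ge\varepsilon
$$
can be tested with both error probabilities at most $1/3$. Put $\tau_r(\Sigma)=p^{-1}\sum_{i\ne j}\sigma_{ij}^r$.

**Theorem 4.** *We have $\sup_pn^*(p,\varepsilon)<\infty$ for every $\varepsilon>0$ if and only if the following holds. For every $\varepsilon>0$ there are $R$ and $\eta>0$ such that, for all large $p$, all $\Sigma\in\mathcal H_p$ and all $\Sigma'\in\mathcal C_p$,*
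$$
\max_{2\le r\le R}|\tau_r(\Sigma)-\tau_r(\Sigma')|\le\eta\quad\Longrightarrow\quad d(\Sigma',\mathcal H_p)<\varepsilon.\tag{4.1}
$$
*In that case a dimension-free sample size also suffices under Assumption 1.*

Hypotheses that forbid a pattern of nonzero entries fail this condition. The *graph* of a symmetric matrix joins $i\ne j$ when the corresponding entry is nonzero.

**Corollary 1.** *Let $\mathcal G$ be a class of graphs that is closed under isomorphisms and subgraphs, contains all graphs of maximum degree at most one, and omits some graph. Let $\mathcal H_p$ consist of the $\Sigma\in\mathcal C_p$ whose graph is in $\mathcal G$. Then there are $\varepsilon,c>0$ such that $n^*(p,\varepsilon)\ge c\log p$ for all large $p$. The same holds if the condition is placed on the graph of $\Sigma^{-1}$.*

Examples include bandwidth at most $k\ge1$ in some ordering, bounded degree, and Gaussian graphical models on forests.

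## Appendix

The proof of Theorem 1 views the unlabeled sample as a point process. We show that this process nearly contains an independent Poisson process (Lemma 3). The Poisson component hides everything about the latent signals except two empirical sums (Lemma 2). A coupling then matches those sums (Lemma 4).

Expansions in a convolution algebra go back to Le Cam (1960), and the underlying normal approximation uses the second-order Poincaré method of Chatterjee (2009) and Nourdin, Peccati and Reinert (2009).

Consider finite signed measures on the finite multisets of $\mathbb R^N$, with total variation norm $\|\cdot\|_1$. Multiply two of them by taking the image of their product measure under union of multisets. This gives a commutative Banach algebra, whose unit $1$ is the point mass at the empty set.

For $f\in L^1(\mathbb R^N)$, let $[f]$ have density $f$ on singletons and mass $-\int f$ at the empty set. If $f$ is a subprobability density, then $1+[f]$ is a probability measure and $\|[f]\|_1\le2$. If $\lambda\ge0$, then $\exp[\lambda]$ is the Poisson law with intensity $\lambda$. In general, the exponential series gives
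$$
\|\exp[\lambda]\|_1\le\exp\Big(2\int\lambda_-\Big).\tag{A.1}
$$
For a positive probability density $\phi$, put $\|f\|_\phi^2=\int f^2/\phi$. For functions of two variables, the same symbol uses the weight $\phi\otimes\phi$.

**Lemma 1.** *For $M>0$, real $c_a$, $r\in\{1,2\}$ and integers $B\ge0$,*
$$
\Big\|\sum_ac_a[f_a]^r\exp[M\phi]\Big\|_1\le\sqrt{r!}\,M^{-r/2}\Big\|\sum_ac_af_a^{\otimes r}\Big\|_\phi,\tag{A.2}
$$
$$
\big\|[f]^2(1+[\phi]/2)^B\big\|_1\le\frac{6\|f\|_\phi^2}{B+1}.\tag{A.3}
$$

*Proof.* Relative to $\exp[M\phi]$, the measure $\exp[M\phi+tf]$ has density
$$
L_{tf}=e^{-t\int f}\prod_y\Big\{1+\frac{tf(y)}{M\phi(y)}\Big\},
$$
where the product is over the points of the multiset. The Poisson generating functional gives $E(L_{sf}L_{tg})=\exp(st\langle f,g\rangle_\phi/M)$. Differentiating at zero shows that the densities of $[f]^r\exp[M\phi]$ and $[g]^r\exp[M\phi]$ have inner product $r!\langle f,g\rangle_\phi^r/M^r$. Cauchy–Schwarz gives (A.2).

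For (A.3), let $h$ be the density of $[f]$ relative to $\nu=1+[\phi]/2$. It has mean zero and second moment $2(\int f)^2+2\|f\|_\phi^2\le4\|f\|_\phi^2$. The measure $[f]^2\nu^B$ is the image under union of the measure with density
$$
\binom{B+2}2^{-1}\sum_{i<j}h(y_i)h(y_j)
$$
relative to $\nu^{\otimes(B+2)}$. The summands are orthogonal, and (A.3) follows. $\square$

**Lemma 2.** *Let $g_a,g'_a$, $a\le m$, be subprobability densities of finite $\phi$-norm, and let $\beta=\exp[M\phi]$. Put*
$$
H_j=\sum_{a\le j}(g_a-g'_a),\qquad G_j=\sum_{a\le j}(g_a^{\otimes2}-g_a'^{\otimes2}),\qquad \epsilon_a=\frac{\max(\|g_a\|_\phi,\|g'_a\|_\phi)}{\sqrt M}.
$$
*If $\int(M\phi+H_j)_-\le1$ for all $j$, then, with an absolute constant $C$,*
$$
\Big\|\Big\{\prod_a(1+[g_a])-\prod_a(1+[g'_a])\Big\}\beta^4\Big\|_1
\le C\Big\{\frac{\|H_m\|_\phi}{\sqrt M}+\sum_a\min(\epsilon_a,1)^3+\frac{\max_j\|G_j\|_\phi}M\Big(1+\sum_a\epsilon_a^2\Big)\Big\}.
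$$

*Proof.* We replace the factors one at a time, as in Lindeberg's method, and adjust the Poisson intensity to preserve the mean. Put $u_a=[g_a]$, $u'_a=[g'_a]$ and
$$
A_j=\prod_{a\le j}(1+u'_a)\prod_{a>j}(1+u_a)\,\exp[M\phi+H_j].
$$
Let $B_j$ be $A_{j-1}$ with the factor $1+u_j$ omitted. By (A.1), all $A_j$ and $B_j$ have norm at most $e^2$. We have $A_j-A_{j-1}=B_j\Phi(u_j,u'_j)$, where
$$
\Phi(u,u')=(1+u')e^{u-u'}-(1+u)=\tfrac12(u^2-u'^2)(1+u)+\Phi_3(u,u').
$$
The entire functions $\Phi$ and $\Phi_3$ have no terms of degree below two and three, respectively. By (A.2), $u_j\beta$ and $u'_j\beta$ have norm at most $\min(\epsilon_j,2)$. Bounding the power series term by term gives
$$
\|(A_j-A_{j-1})\beta^2\|_1\le C\epsilon_j^2,\qquad\|\Phi_3(u_j,u'_j)\beta^3\|_1\le C\min(\epsilon_j,1)^3.
$$

Let $U_j=\sum_{a\le j}(u_a^2-u_a'^2)$. Summation by parts yields
$$
A_m-A_0=\tfrac12U_mA_m-\tfrac12\sum_jU_j(A_j-A_{j-1})+\sum_jB_j\Phi_3(u_j,u'_j).
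$$
Multiply by $\beta^3$ and use $\|U_j\beta\|_1\le\sqrt2\|G_j\|_\phi/M$, from (A.2). This bounds $\|(A_m-A_0)\beta^3\|_1$ by the last two terms in the statement.

It remains to replace $\exp[M\phi+H_m]$ in $A_m$ by $\beta$. Their difference is $\int_0^1[H_m]\exp[M\phi+tH_m]\,dt$. Since $(M\phi+tH_m)_-\le(M\phi+H_m)_-$, its product with $\beta$ has norm at most $e^2\|H_m\|_\phi/\sqrt M$. $\square$

We next set up the normal model under Assumption 2. Put $N=n\ell$, $\delta=1/(2\kappa)$ and $\rho^2=1-\delta$. In Lemmas 3 and 4 and in the proof of Theorem 1, $C$ and $c$ depend only on $\kappa$, and $A\lesssim B$ means $A\le C^NB$.

Let $\phi_s$ be the $N(0,sI_N)$ density, and put $\gamma=\phi_1$ and $f_x(y)=\phi_\delta(y-x)$. Collect the $n$ observations of block $a$ in $Y_a\in\mathbb R^N$. We may write $Y_a=x_a+\sqrt\delta z_a$, where the $z_a$ are independent standard normal vectors and $(x_1,\dots,x_m)$ is an independent normal vector with covariance $(\Sigma-\delta I)\otimes I_n$. Define $x'_a$ from $\Sigma'$ in the same way.

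For each $a$, the vectors $x_a$ and $x'_a$ have the same law. Their covariance lies between $\delta I$ and $\rho^2I$, so their density is $\lesssim\phi_{\rho^2}$.

We use the Gaussian Poincaré inequality
$$
E|V(Z)-EV(Z)|^\zeta\le CE|\nabla V(Z)|^\zeta,\qquad2\le\zeta\le3,
$$
for a standard normal vector $Z$ [Pisier (1986)]. For a set $I$ of blocks it gives
$$
E\Big|\sum_{a\in I}\{w(x_a)-Ew(x_a)\}\Big|^\zeta\lesssim|I|^{\zeta/2}\int|\nabla w|^\zeta\phi_{\rho^2}.\tag{A.4}
$$
An initial segment of $\{1,\dots,m\}$ is a disjoint union of at most one dyadic interval of each length. Minkowski's inequality over the lengths therefore gives
$$
E\max_j\Big|\sum_{a\le j}\{w(x_a)-Ew(x_a)\}\Big|^\zeta\lesssim m^{\zeta/2}\log^\zeta(2m)\int|\nabla w|^\zeta\phi_{\rho^2}.\tag{A.5}
$$

Put $s_j=\min\{(6+3j)\delta/8,1\}$ for $j\ge0$, and let $J$ be the first index with $s_J=1$. For $1\le j\le J$, put $v_j=s_j-\delta$. Then
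$$
\delta/8\le v_j\le\rho^2,\qquad2v_j\le2s_{j-1}-5\delta/4.
$$
Completing the square shows that $f_x\ge2\omega(x)\phi_{s_0}$, where $\omega(x)=\frac12(3/4)^{N/2}e^{-2|x|^2/\delta}$. For a parameter $0<\eta\le1/3$, define
$$
r_x=f_x-\omega(x)\phi_{s_0},\qquad
\theta_j(x)=\eta^j\exp\Big(\frac{|x|^2}{2\rho^2}-\frac{|x|^2}{2v_j}\Big),\qquad
\theta=\sum_{j=1}^J\theta_j,\qquad g_x=\{1-\theta(x)\}r_x.
$$
Then $f_x/2\le r_x\le f_x$, $\theta_j\le\eta^j$ and $\theta\le1/2$. Also
$$
|\nabla\theta_j(x)|\le C|x|\theta_j(x),\qquad|\nabla_xr_x(y)|+|\nabla_xg_x(y)|\le C(|x|+|y|)f_x(y).\tag{A.6}
$$

**Lemma 3.** *There is an $M$ with $m\eta^J\lesssim M$ such that, for $\beta=\exp[M\gamma]$ and every coupling of $(x_a)$ and $(x'_a)$,*
$$
\operatorname{TV}(Q^n_\Sigma,Q^n_{\Sigma'})\lesssim\eta^{1/2}+m^{-1}+E\Big\|\Big\{\prod_a(1+[g_{x_a}])-\prod_a(1+[g_{x'_a}])\Big\}\beta^4\Big\|_1.\tag{A.7}
$$

*Proof.* For $s>\delta/2$, direct integration gives
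$$
\|f_x\|_{\phi_s}^2=\Big\{\frac{s^2}{\delta(2s-\delta)}\Big\}^{N/2}\exp\Big(\frac{|x|^2}{2s-\delta}\Big).
$$
Also $\theta_j\phi_{\rho^2}=\eta^j(v_j/\rho^2)^{N/2}\phi_{v_j}$. For $s\in\{s_{j-1},s_j\}$ we have $2v_j\le2s-\delta-\delta/4$, and hence
$$
\iint(1+|x|+|y|)^2\,\theta_j(x)\frac{f_x(y)^2}{\phi_s(y)}\phi_{\rho^2}(x)\,dx\,dy\lesssim\eta^j.\tag{A.8}
$$
Indeed, apart from $\eta^j$ and the polynomial factor, the integrand is an $N$-fold product of one integrable bivariate Gaussian function.

Let $\Lambda_j=\sum_a\theta_j(x_a)r_{x_a}$ and $\lambda_j=E\Lambda_j$. The $\lambda_j$ are the same for $\Sigma$ and $\Sigma'$. The blocks with $\Sigma_{aa}=I$ have $x_a\sim\phi_{\rho^2}$, and they alone give
$$
\lambda_j\ge M_j\phi_{s_j},\qquad M_j=\frac{m\eta^j}{2\kappa}(v_j/\rho^2)^{N/2}.
$$
For $0\le j\le J$, define the random probability measures
$$
R_j=\prod_a\Big(1+\Big\{1-\sum_{i\le j}\theta_i(x_a)\Big\}[r_{x_a}]\Big)\exp[\lambda_1+\dots+\lambda_j].
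$$
We can generate $Q_\Sigma^n$ by drawing a multiset from $ER_0$, adding independent $\phi_{s_0}$ points until there are $m$, and listing the points in random order. This operation does not depend on $\Sigma$. Moreover, with $M=M_J/4$, the Poisson factor of $R_J$ equals $\beta^4$ times a probability measure common to $\Sigma$ and $\Sigma'$. It therefore suffices to prove
$$
E\|R_j-R_{j-1}\|_1\lesssim\eta^{1/2}+m^{-1}.\tag{A.9}
$$

The $a$th factor of $R_{j-1}$ has the form $1+bu$ with $u=[r_{x_a}]$. Replace these factors, one at a time, by $\{1+(b-t)u\}e^{tu}$, where $t=\theta_j(x_a)$. The difference between the new and old factor is
$$
u^2\int_0^t(b-z)e^{zu}\,dz.
$$
One replacement thus costs at most $t\|u^2\Pi\|_1$, where $\Pi$ is the product of all the other factors.

If $j\ge2$, then $\Pi$ is $\exp[M_{j-1}\phi_{s_{j-1}}]$ times a probability measure. By (A.2) and (A.8), the expected total cost is $\lesssim m\eta^j/M_{j-1}\lesssim\eta$.

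If $j=1$, note that for $1/2\le b\le1$ the measure $1+b[r_x]$ dominates $\omega(x)\nu$, where $\nu=1+[\phi_{s_0}]/2$. So $\Pi$ is a mixture of probability measures, each having $\nu^B$ as a factor, where $B$ is a sum of independent Bernoulli variables with means $\omega(x_i)$, $i\ne a$. With $\Omega=\sum_i\omega(x_i)$, averaging over $B$ gives
$$
E_B\frac1{B+1}=\int_0^1\prod_{i\ne a}\{1-z\omega(x_i)\}\,dz\le\frac2\Omega.
$$
We have $m\lesssim E\Omega$, and $\operatorname{Var}\Omega\lesssim m$ by (A.4). Thus $\Omega\ge E\Omega/2$ outside an event of probability $\lesssim m^{-1}$. On that event the total change has norm at most two. Outside it, (A.3) and (A.8) give an expected total cost $\lesssim\eta$.

These replacements produce $R_j$ with $\Lambda_j$ in place of $\lambda_j$. The Hellinger affinity of the two Poisson laws is $\exp\{-\frac12\int(\Lambda_j^{1/2}-\lambda_j^{1/2})^2\}$, so
$$
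\|\exp[\Lambda_j]-\exp[\lambda_j]\|_1\le2M_j^{-1/2}\|\Lambda_j-\lambda_j\|_{\phi_{s_j}}.
$$
Apply (A.4) at each $y$, and then (A.6) and (A.8). This gives $E\|\Lambda_j-\lambda_j\|^2_{\phi_{s_j}}\lesssim m\eta^{2j}$. The last replacement therefore costs $\lesssim\eta^{j/2}$, which proves (A.9). $\square$

Let $\psi_k$, $k\in\mathbb N_0^N$, be the orthonormal Hermite polynomials for $\gamma$, and put $w_k(x)=\int g_x\psi_k$. Then $\|g_x\|_\gamma^2=\sum_kw_k(x)^2$. For an integer $D\ge1$, let $W$ be the vector with coordinates
$$
W_k=m^{-1/2}\sum_a\{w_k(x_a)-Ew_k(x_a)\},\qquad|k|\le D.
$$
It has at most $2^{N+D}$ coordinates. Define $W'$ from $(x'_a)$, and let $\Delta$ be the largest absolute entry of $\operatorname{Cov}(W)-\operatorname{Cov}(W')$. From now on, $H_j$, $G_j$ and $\epsilon_a$ refer to Lemma 2 with $g_a=g_{x_a}$, $g'_a=g_{x'_a}$ and $\phi=\gamma$.

**Lemma 4.** *There is a coupling under which*
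$$
E\max_j\|G_j\|_\gamma\lesssim m(e^{-cD}+C^Dm^{-1/4}),\qquad
E\|H_m\|_\gamma\lesssim\sqrt m\,\{e^{-cD}+C^D(\Delta+m^{-1/4})^{1/2}\}.
$$

*Proof.* Mehler's formula gives
$$
w_k(x)=\{1-\theta(x)\}\big\{\rho^{|k|}\psi_k(x/\rho)-\omega(x)(1-s_0)^{|k|/2}\psi_k(0)\big\}.
$$
The functions $\theta$ and $\omega$, their gradients and the operator norms of their Hessians are bounded by $C$. Also $|\psi_k(0)|\le1$, $\int|\nabla\psi_k|^2\gamma=|k|$ and $\int|\nabla^2\psi_k|_F^2\gamma\le|k|^2$. Consequently
$$
\sum_{|k|>D}\int(w_k^2+|\nabla w_k|^2)\phi_{\rho^2}\le C\sum_{|k|>D}(1+|k|)(1-s_0)^{|k|}\lesssim e^{-2cD}.\tag{A.10}
$$
By Gaussian hypercontractivity, the $L^4$ norm of a polynomial of degree at most $D$ is at most $3^{D/2}$ times its $L^2$ norm. Hence
$$
\int(w_k^4+|\nabla w_k|^4+\|\nabla^2w_k\|^4)\phi_{\rho^2}\le C^D,\qquad|k|\le D.\tag{A.11}
$$

Let $\bar g_x$ retain the coordinates of $g_x$ with $|k|\le D$. Then
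$$
\|g_x^{\otimes2}-\bar g_x^{\otimes2}\|_\gamma\le2\|g_x\|_\gamma\|g_x-\bar g_x\|_\gamma.
$$
The bound used in (A.10), summed over all $k$, gives $E\|g_{x_a}\|_\gamma^2\lesssim1$. So truncation changes $E\max_j\|G_j\|_\gamma$ by $\lesssim me^{-cD}$. To each remaining coordinate apply (A.5) with $w=w_kw_l$ and $\zeta=2$, and use (A.11). The means for $x_a$ and $x'_a$ cancel, and the first bound follows under any coupling.

Similarly, (A.4) and (A.10) give $E\|H_m\|_\gamma\lesssim\sqrt m\,(E|W-W'|+e^{-cD})$. It remains to couple $W$ and $W'$.

Write $(x_a)=\Gamma Z$ with $Z$ standard normal and $\|\Gamma\|^2\le\kappa$, and regard $W$ as a function of $Z$. With an independent copy $\tilde Z$, put
$$
T_{kl}=\int_0^1\big\langle\nabla W_l(Z),\nabla W_k(tZ+\sqrt{1-t^2}\tilde Z)\big\rangle\,dt.
$$
The Gaussian covariance identity gives $E\{W_kV(W)\}=\sum_lE\{T_{kl}\partial_lV(W)\}$ for smooth Lipschitz $V$. In particular, $ET_{kl}=\operatorname{Cov}(W_k,W_l)$.

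The Hessian of $W_k$ in the variables $(x_a)$ is block diagonal. Thus (A.11) implies
$$
E|\nabla W_k|^4\lesssim C^D,\qquad E\|\nabla^2W_k\|^4\le\kappa^4m^{-2}\sum_aE\|\nabla^2w_k(x_a)\|^4\lesssim C^D/m.
$$
The Poincaré inequality in $(Z,\tilde Z)$ and Cauchy–Schwarz now give $(\operatorname{Var}T_{kl})^{1/2}\lesssim C^Dm^{-1/4}$. The same holds for $T'_{kl}$, defined from $\Sigma'$.

Take the two systems independent for the moment. Interpolation gives
$$
EV(W)-EV(W')=\frac12\int_0^1\sum_{k,l}E\big\{(T_{kl}-T'_{kl})\,\partial_k\partial_lV(\sqrt tW+\sqrt{1-t}W')\big\}\,dt.
$$
Convolving a 1-Lipschitz function with $N(0,b^2I)$ changes it by at most $2^{(N+D)/2}b$ and makes its second partial derivatives at most $1/b$ in absolute value. By Kantorovich duality, the 1-Wasserstein distance between $W$ and $W'$ is therefore
$$
\lesssim C^D\{b+(\Delta+m^{-1/4})/b\}.
$$
Choose $b=(\Delta+m^{-1/4})^{1/2}$. Couple $W$ and $W'$ optimally, and then draw $(x_a)$ and $(x'_a)$ from their conditional laws. $\square$

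The last lemma brings arbitrary matrices under Assumption 2. If $\ell$ does not divide $p$, the law $Q^n_\Sigma$ leaves the final $p-m\ell$ coordinates in place.

**Lemma 5.** *Fix $\ell$ and $0<\varepsilon<1/4$. Along a sequence $p\to\infty$, let $\Sigma,\Sigma'\in\mathcal S_p$ satisfy $t(\Sigma)-t(\Sigma')\to0$ for every pair statistic of length $\ell$.*

*(a) Along a subsequence there are $\tilde\Sigma,\tilde\Sigma'\in\mathcal S_p$, within distance $3\sqrt\varepsilon$ of $\Sigma,\Sigma'$ respectively, such that $\operatorname{TV}(Q^n_{\tilde\Sigma},Q^n_{\tilde\Sigma'})\to0$ for each fixed $n$.*

*(b) If $\Sigma,\Sigma'\in\mathcal S_p(q,c_0)$, then $\tilde\Sigma,\tilde\Sigma'$ can be taken in that class, with convergence uniform over $n\le c\log p$ for some $c=c(\varepsilon,\ell)>0$.*

*Proof.* Every operation below is applied to both sequences. First replace $\Sigma$ by $(1-2\varepsilon)\Sigma+\varepsilon I$. This moves it by at most $\varepsilon$, preserves the hypothesis, and puts the spectrum in $[\varepsilon,1-\varepsilon]$. Pass to a subsequence on which all pair statistics converge. The measures $\mu_p=m^{-1}\sum_a\delta_{\Sigma_{aa}}$ then have a weak limit $\mu_\infty$ common to both sequences.

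(a) For each monomial $h$ of degree at least two in $\Sigma_{ab}$ alone, the signed measures
$$
\mu_p^h=m^{-1}\sum_{a\ne b}h(\Sigma_{ab})\,\delta_{(\Sigma_{aa},\Sigma_{bb})}
$$
also have a common weak limit, since their moments are pair statistics. By (2.2), both marginals of $|\mu_p^h|$ are at most $\ell\mu_p$.

Partition $\{S:\varepsilon I_\ell\preceq S\preceq(1-\varepsilon)I_\ell\}$ into finitely many $\mu_\infty$-continuity sets of operator-norm diameter at most $\varepsilon/4$. Call these cells *types*. The bound on the marginals lets us approximate their indicators by continuous functions. Hence the type frequencies, and the values of $\mu_p^h$ on products of two types, differ by $o(1)$ between the two sequences. Replace each diagonal block by a fixed member of its type.

Next discard each block independently with probability $\varepsilon$. By (2.2), one block affects each of the quantities just mentioned by $O(1/m)$, so their variances are $O(1/m)$. A diagonal argument gives realizations for which $\varepsilon m+o(m)$ blocks are discarded and all the differences remain $o(1)$. Discard $o(m)$ further blocks, so that no type of $\mu_\infty$-measure zero remains and the type counts agree exactly. Each remaining type has order $m$ blocks. Also discard the final $p-m\ell$ coordinates.

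We still have to match the sums of degree one. Let $S$ be the retained principal submatrix and $S_0$ its block-diagonal part. Both have spectrum in $[3\varepsilon/4,1-3\varepsilon/4]$. Let $P$ be the orthogonal projection onto vectors whose $a$th block depends only on the type of $a$. Its rank is bounded and its columns have norm $O(m^{-1/2})$. The matrix
$$
S_1=(I-P)S(I-P)+PS_0P
$$
has spectrum in the same interval. The difference $S_1-S$ has bounded rank and entries $O(m^{-1/2})$.

Reset the diagonal blocks of $S_1$ to those of $S_0$, and call the result $S_2$. Then
$$
\|S_2-S_1\|=o(1),\qquad|S_2-S|_F=O(1),\qquad\|P(S_2-S_0)P\|=o(1).
$$
By the last relation, the sum of the off-diagonal blocks of $S_2$ over any pair of types is $o(m)$. By the middle relation and Cauchy–Schwarz, the normalized sums of degree at least two have changed by $o(1)$.

Let $\tilde\Sigma$ be the direct sum of $S_2$ on the retained coordinates and the identity on the discarded ones. Replacing the discarded rows and columns is a change of norm at most one and rank at most $2\varepsilon p+o(p)$. The total distance moved is therefore at most $5\varepsilon/4+\sqrt{2\varepsilon}+o(1)\le3\sqrt\varepsilon$. After reordering the blocks of $\tilde\Sigma'$, Theorem 1(ii) applies to the first $m\ell$ coordinates with $\kappa=2/\varepsilon$. The other coordinates are independent standard normal variables under both laws.

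(b) The measures $m^{-1}\sum_{a\ne b}|\Sigma_{ab}|_F^2\,\delta_{(\Sigma_{aa},\Sigma_{bb},\Sigma_{ab})}$ have a common weak limit. Choose $b_0>0$ with $b_0+c_0b_0^{1-q}\le\varepsilon/2$, such that neither this limit nor $\mu_\infty$ charges the event that an entry is a nonzero multiple of $b_0$. Only countably many values of $b_0$ are excluded by the second requirement.

Round every entry toward zero to a multiple of $b_0$. This preserves the sparsity constraint. By the row-sum bound, it changes the matrix by at most $\varepsilon/2$ in operator norm. There are now finitely many patterns for a diagonal block, and for an unordered pair of blocks with $\Sigma_{ab}\ne0$. By weak convergence, the count of each pattern differs by $o(m)$ between the two sequences.

Discard $\varepsilon m+o(m)$ blocks at random as in (a), so that these differences remain $o(m)$. In $o(m)$ of the vacant positions, insert isolated pairs of blocks to equalize the pair counts. Then insert $o(m)$ isolated single blocks to equalize the single-block counts. Fill the remaining coordinates with the identity.

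Each inserted piece is a principal submatrix of one of the two rounded matrices, so the results lie in $\mathcal S_p(q,c_0)$. The distance moved is at most $3\varepsilon/2+\sqrt{2\varepsilon}+o(1)\le3\sqrt\varepsilon$. After reordering blocks, Theorem 1(i) applies with $\kappa=2/\varepsilon$. $\square$

**Proof of Proposition 1.** We have $E\xi_i=\Sigma$, so $\hat t$ is unbiased. By Assumption 1, the covariance operator of $\xi_i$ has norm at most $K'=K/2+\kappa^2$. Expand $T(\xi_1,\dots,\xi_r)$ in the independent centered matrices $\xi_i-\Sigma$. The terms are orthogonal, so Hoeffding's variance bound for $U$-statistics gives
$$
\operatorname{Var}(\hat t)\le\frac Cn\sum_{j=1}^rK'^j|\nabla^jt(\Sigma)|_F^2.
$$
A partial derivative involving three or more block indices vanishes. There are $O(m^2)$ derivatives involving exactly two, each of size $O(1/m)$. There are $O(m)$ involving only one, and these are also $O(1/m)$, by (2.2). Hence the sum is bounded uniformly in $p$. $\square$

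**Proof of Theorem 1.** The proof uses Lemmas 1–4 only. Fix $\zeta\in(2,3]$ with $(\zeta-1)\rho<1$. The quadratic form $\zeta(y-x)^2/\delta-(\zeta-1)y^2+x^2/\rho^2$ on $\mathbb R^2$ is positive definite, since its $x^2$ coefficient is positive and its determinant is $\{1-(\zeta-1)^2\rho^2\}/(\delta\rho^2)$. Therefore
$$
\iint(1+|x|+|y|)^\zeta f_x(y)^\zeta\gamma(y)^{1-\zeta}\phi_{\rho^2}(x)\,dx\,dy\lesssim1.\tag{A.12}
$$
By Jensen's inequality, $E\|g_{x_a}\|_\gamma^\zeta\lesssim1$. With $M$ from Lemma 3, it follows that
$$
E\sum_a\epsilon_a^2\lesssim\eta^{-J},\qquad E\sum_a\min(\epsilon_a,1)^3\le E\sum_a\epsilon_a^\zeta\lesssim\eta^{-2J}m^{1-\zeta/2}.
$$
Next, $(M\gamma+H_j)_-\le|H_j|^\zeta(M\gamma)^{1-\zeta}$. Apply (A.5) at each $y$, and then (A.6) and (A.12). By Markov's inequality, the hypothesis of Lemma 2 fails with probability $\lesssim\eta^{-2J}m^{1-\zeta/2}\log^3(2m)$.

Use the coupling of Lemma 4. The norm in (A.7) never exceeds two, so the product term of Lemma 2 can be handled by $E\min(2,AB)\le(2\,EA\,EB)^{1/2}$ for $A,B\ge0$. Combining Lemmas 2–4 and decreasing $c$, we obtain
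$$
\operatorname{TV}(Q^n_\Sigma,Q^n_{\Sigma'})\lesssim\eta^{1/2}+\eta^{-2J}\{e^{-cD}+C^D(m^{-c}+\Delta^{1/2})\}.\tag{A.13}
$$

Finally,
$$
\operatorname{Cov}(W_k,W_l)=\frac1m\sum_a\operatorname{Cov}\{w_k(x_a),w_l(x_a)\}+\frac1m\sum_{a\ne b}\chi_{kl}(\Sigma_{aa},\Sigma_{bb},\Sigma_{ab}),
$$
where $\chi_{kl}$ is the covariance of $w_k(x_a)$ and $w_l(x_b)$. The first sum is the same for $\Sigma$ and $\Sigma'$.

(i) Here $\Delta=0$. Take $D=\lceil c_1\log(2m)\rceil$, with $c_1$ so small that the braces in (A.13) are at most $Cm^{-c_2}$ for some $c_2>0$. Then take $\eta=m^{-c_2/(4J)}/3$.

(ii) Fix $n$, $\eta$ and $D$. For given diagonal blocks, the possible values of $B=\Sigma_{ab}$ lie in a compact convex set containing zero, on which $(x_a,x_b)$ has covariance at least $\delta I$. So $\chi_{kl}$ is smooth in $B$ and vanishes at $B=0$.

It therefore equals its second-order Taylor polynomial plus $|B|_F^2$ times a continuous function. For any $\epsilon>0$, the Weierstrass theorem gives a polynomial without constant term that approximates $\chi_{kl}$ within $\epsilon|B|_F^2$. The diagonal blocks take finitely many values, so their indicators agree with polynomials. The hypothesis and (2.2) now give $\Delta\to0$. In (A.13), let $m\to\infty$, then $D\to\infty$, and then $\eta\to0$. $\square$

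**Proof of Theorem 2.** We may assume that $F$ is 1-Lipschitz. Clearly (c) implies (a).

Assume (b) and fix $\varepsilon$. Let $\hat\Sigma$ minimize $\max_i|t_i(\cdot)-\hat t_i|$ over $\mathcal S_p$. For $p\ge p_0(\varepsilon)$, (2.3) and Proposition 1 give
$$
E|F(\hat\Sigma)-F(\Sigma)|\le\varepsilon+2B\,E\max_i|\hat t_i-t_i(\Sigma)|\le\varepsilon+C_\varepsilon n^{-1/2}.
$$
For $p<p_0$, let $\hat\Sigma$ be the projection onto $\mathcal S_p$ of the average of the $\xi_i$. Its risk is $O\{(p_0/n)^{1/2}\}$. Letting $\varepsilon$ decrease slowly with $n$ proves (c).

Now suppose (b) fails for some $\varepsilon_0>0$. Choose $\varepsilon<1/4$ with $8\sqrt\varepsilon\le\varepsilon_0/2$, and take $\ell$ from the definition of homogeneity. Enumerate the pair statistics of length $\ell$. Failure of (2.3) with $r=B=j$ gives dimensions $p_j\to\infty$ and matrices with
$$
1\ge|F(\Sigma)-F(\Sigma')|>\varepsilon_0+j\max_{i\le j}|t_i(\Sigma)-t_i(\Sigma')|.
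$$
Thus Lemma 5(a) applies. On every block permutation of $\tilde\Sigma$, the functional is within $3\sqrt\varepsilon+\varepsilon\le4\sqrt\varepsilon$ of $F(\Sigma)$, and likewise for $\tilde\Sigma'$. Its values on the two orbits are therefore separated by $\varepsilon_0/2$.

Put uniform priors on the orbits. Le Cam's bound shows that the minimax risk is at least
$$
\frac{\varepsilon_0}8\{1-\operatorname{TV}(Q^n_{\tilde\Sigma},Q^n_{\tilde\Sigma'})\}.
$$
For every $n$, this tends to $\varepsilon_0/8$ along the subsequence, so (a) fails. $\square$

**Proof of Theorem 3.** Let $0<b<1$. If $n\ge Cb^{-2}\log(2p)$, Bernstein's inequality shows that the sample covariance is entrywise within $b$ of $\Sigma$ with probability at least $2/3$. On that event, any $\hat\Sigma\in\mathcal S_p(q,c_0)$ that is entrywise within $b$ of the sample covariance satisfies
$$
d(\hat\Sigma,\Sigma)^2\le4b^2+2c_0(2b)^{2-q}.
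$$
This proves the $O(\log p)$ bound.

If $F$ is pairwise, use the estimator from the proof of Theorem 2 on $\mathcal S_p(q,c_0)$. If it is not, repeat the second half of that proof with Lemma 5(b). An estimator with error below $\varepsilon_0/4$ with probability at least $2/3$ would force the total variation distance to be at least $1/3$. Along the subsequence, this is impossible for $n\le c\log p$. $\square$

**Proof of Theorem 4.** Suppose (4.1) holds. Accept the null exactly when some $\Sigma\in\mathcal H_p$ satisfies $\max_{2\le r\le R}|\tau_r(\Sigma)-\hat\tau_r|\le\eta/2$. For large $p$, the decision is correct whenever all the $\hat\tau_r$ have error at most $\eta/2$. Proposition 1 and Chebyshev's inequality give a sufficient sample size free of $p$. For bounded $p$, use the average of the $\xi_i$.

If (4.1) fails for some $\varepsilon_0$, there are sequences $\Sigma\in\mathcal H_p$ and $\Sigma'\in\mathcal C_p$ with $p\to\infty$, $d(\Sigma',\mathcal H_p)\ge\varepsilon_0$ and $\tau_r(\Sigma)-\tau_r(\Sigma')\to0$ for all $r\ge2$. We adjust $\Sigma'$ so that $\tau_1$ also matches.

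Let $P=\mathbf 1\mathbf 1^T/p$ and $S_1=(I-P)\Sigma'(I-P)+P\Sigma P$. Its spectrum lies in $[\kappa^{-1},\kappa]$, and $S_1-\Sigma'$ has rank at most two and entries $O(p^{-1/2})$. Reset its diagonal to one to obtain $S_2$, and put
$$
\Sigma''=(1-p^{-1/4})S_2+p^{-1/4}I.
$$
Then $\Sigma''\in\mathcal C_p$ for large $p$, and $d(\Sigma'',\Sigma')\to0$. Also $\tau_r(\Sigma'')-\tau_r(\Sigma)\to0$ for every $r\ge1$; for $r=1$ this uses $\mathbf 1^TS_1\mathbf 1=\mathbf 1^T\Sigma\mathbf 1$.

All permutations of $\Sigma$ satisfy the null, and for large $p$ all permutations of $\Sigma''$ are at distance at least $\varepsilon_0/2$ from it. By Theorem 1(ii), for each fixed $n$ the smallest possible sum of error probabilities tends to one. Hence $\sup_pn^*(p,\varepsilon_0/2)=\infty$. $\square$

**Proof of Corollary 1.** Let $A$ be the adjacency matrix of a graph on $v$ vertices that is not in $\mathcal G$. Choose $b>0$ so small that $R=I+bA\in\mathcal C_v$. Let $\Sigma'$ be the direct sum of $\lfloor p/v^2\rfloor$ copies of $R$ and an identity matrix.

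Construct $\Sigma$ by giving each of the $\binom v2$ off-diagonal entries of each copy its own $2\times2$ correlation block, and completing with an identity matrix. Then $\Sigma\in\mathcal H_p$, and $\Sigma$ and $\Sigma'$ have the same multiset of entries.

Every member of $\mathcal H_p$ vanishes on some edge of each copy. So $d(\Sigma',\mathcal H_p)^2\ge2b^2\lfloor p/v^2\rfloor/p$, which is bounded away from zero. Theorem 1(i) gives the result.

For the precision matrix, take $R$ to be the correlation matrix of $(I+bA)^{-1}$, again with $b$ small. The same argument bounds $d(\Sigma'^{-1},S^{-1})$ away from zero for $S\in\mathcal H_p$, and $d(\Sigma',S)\ge\kappa^{-2}d(\Sigma'^{-1},S^{-1})$. $\square$
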